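\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Noise-Induced Supercriticality in a Globally Coupled Linear Anti-Hebbian Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network that tunes itself to the edge of instability has to stay there when its neurons are
noisy. In the linear, globally coupled anti-Hebbian network of Magnasco, Piro and Cecchi,
averaging suggests that white noise of intensity $T$ on each neuron merely damps every mode at
rate $T$. We prove that weak noise instead makes the connectivity unstable. For $N\ge2$ neurons,
at any fixed learning rate and antisymmetric connectivity, the top Lyapunov exponent of the
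neuronal equation, taken along the actual synaptic history, is positive and of exact order
$T^{1/(2N-1)}$ as $T\to0$. We also treat $N\to\infty$, assuming that in units of the synaptic
fluctuations the antisymmetric connectivity stays bounded and the noise tends to zero. In these
units the exponent tends to zero if and only if the noise is smaller than every exponential
in $N$.
\end{abstract}

\maketitle

Feedback can hold a system at a bifurcation that would otherwise need fine tuning, and mechanisms
of this kind have been proposed for hair cells \cite{Camalet} and neural integrators
\cite{Moreau}. Magnasco, Piro and Cecchi \cite{MPC} proposed that a single anti-Hebbian rule does
this for all the modes of a network at once. They noted that such criticality is at odds with
structural stability, which raises a quantitative question: how close to critical can their
network remain when it is perturbed? Lyapunov spectra of a related nonlinear plastic network have
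been computed numerically \cite{Clark}, but we know of no bound that answers this question. Weak
noise is known to act singularly on degenerate systems. It produces Lyapunov exponents that are
fractional powers of its intensity for constant nilpotent matrices \cite{PW}, and for planar
nilpotent and Hamiltonian systems with random coefficients \cite{BG}. For high-dimensional
nonlinear flows much less is known. The Fisher information method shows, for a class that
includes the Lorenz 96 model, that the ratio of the exponent to the noise intensity diverges, but
gives no rate \cite{BBPS}. For non-dissipative diffusions with a positive exponent it gives a
linear lower bound \cite{BW}.

We answer the question for neuronal white noise in the linear, globally coupled network, with
lower and upper bounds of the same order. The anti-Hebbian rule does not leave the critical modes
independent of one another. In a frame that moves with the activity, it links them into one chain
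of $N$ integrators. Noise couples the end of this chain back to its beginning, and the resulting
loop is unstable. Its growth rate is the $(2N-1)$-th root of the noise intensity, so reducing the
noise does very little to restore criticality.

The model of Ref.~\cite{MPC} couples the activities $x\in\mathbb R^N$ to an unrestricted
connectivity matrix $A$:
\begin{align}
dx&=Ax\,dt+\sqrt{2T}\,dW, \label{model1}\\
\dot A&=\alpha\,(I-xx^\top). \label{model2}
\end{align}
Here $\alpha>0$ is the learning rate, $W$ is a standard Brownian motion in $\mathbb R^N$, and $T$
is the noise intensity, called $kT$ in Ref.~\cite{MPC}. The antisymmetric part
$\Omega=(A-A^\top)/2$ does not evolve. Since $A$ depends on time, its instantaneous eigenvalues
do not decide whether its modes grow. That is decided by
\begin{equation}\label{Lambda}
\Lambda=\lim_{t\to\infty}\frac1t\log\|\Phi_t\|,\quad \dot\Phi=A(t)\Phi,\quad \Phi_0=I,
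\end{equation}
where $\|\cdot\|$ is the operator norm. Thus $\Lambda$ is the growth rate of a test signal that
passes through the evolving synapses without modifying them. We call the connectivity critical if
$\Lambda=0$ and supercritical if $\Lambda>0$. For $T>0$ the limit exists almost surely from every
initial condition, and depends only on $N$, $\alpha$, $\Omega$ and $T$.

The slow-learning approximation of Ref.~\cite{MPC} has the fixed point $A=\Omega-TI$, at which
every mode decays at rate $T$. The mean of the $N$ Lyapunov exponents of $\Phi$ is indeed exactly
$-T$. The largest one behaves very differently.

\medskip\noindent{\bf Theorem 1.} {\it Fix $N\ge2$, $\alpha>0$ and any antisymmetric $\Omega$.
There are $c,C,T_0>0$, depending on these data, such that for $0<T\le T_0$,}
\begin{equation}\label{thm1}
c\,T^{1/(2N-1)}\le\Lambda\le C\,T^{1/(2N-1)} .
\end{equation}

For the twenty neurons of Fig.~1 in Ref.~\cite{MPC}, the power is $1/39$. The constants in
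Eq.~(\ref{thm1}) depend on $N$, so large networks need a separate statement. Set
\[
\sigma=\sqrt{\alpha N/2},\qquad \omega^2=\frac1N\tr\Omega^\top\Omega .
\]
We shall see that $\sigma$ is the scale of the synaptic fluctuations: for large $N$ the
stationary spectrum of the symmetric part of $A+TI$ fills $[-2\sigma,2\sigma]$.

\medskip\noindent{\bf Theorem 2.} {\it Let $N\to\infty$, with $\alpha$, $\Omega$ and $T>0$
depending on $N$ in such a way that
\[
\|\Omega\|\le w\sigma,\qquad T/\sigma\to0,\qquad (T/\sigma)^{1/(2N)}\to\tau
\]
for some fixed $w<\infty$ and $\tau\in[0,1]$. Then
\begin{equation}\label{thm2}
\frac{2\tau}{e\,(3+w^2)}-o(1)\le\frac{\Lambda}{\sigma}\le C_w\,\tau+o(1),
\end{equation}
where $C_w$ depends only on $w$. If $\tau=1$, then
\begin{equation}\label{thm2b}
\Lambda\ge(1-o(1))\,\frac{\sigma^2}{\sqrt{\sigma^2+\omega^2}} .
\end{equation}
If $\tau=1$ and $\omega/\sigma\to0$, then $\Lambda/\sigma\to2$.}
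\medskip

In this regime, therefore, $\Lambda=o(\sigma)$ exactly when $T/\sigma$ is smaller than every
exponential in $N$. Two cases are worth noting. If $\alpha$ and $T$ are fixed and $\|\Omega\|$ is
bounded, then $\Lambda\sim\sqrt{2\alpha N}$, the fastest growth that the symmetric part of $A$
permits. If instead $\|\Omega\|\le1$ and learning is slow, $\alpha=a/N$ with any fixed $a>0$, then
noise equal to any negative power of $N$ gives $\liminf\Lambda\ge a/\sqrt{4+2a}$.

To see where these laws come from, write
\[
B=A+TI=\Omega+S,\qquad z=(x,S),\qquad n=N-1 .
\]
Let $X$ be the time derivative along the noiseless flow $\dot x=Bx$, $\dot B=\alpha(I-xx^\top)$.
The process $z$ has generator
\begin{equation}\label{gen}
L=X+T\cO,\qquad \cO=\Delta-x\cdot\nabla,
\end{equation}
where $\nabla$ and $\Delta$ always act on $x$ alone. Define
\begin{equation}\label{rho}
U=\frac{|x|^2}{2}+\frac{\tr S^2}{2\alpha},\qquad \rho(dz)\propto e^{-U}dz .
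\end{equation}
Since $XU=\tr S=\operatorname{div}X$, the flow of $X$ preserves the Gaussian probability measure
$\rho$. So does the Ornstein--Uhlenbeck part $\cO$. This is the usual calculation for the
Nos\'e--Hoover and adaptive Langevin thermostats \cite{thermo}, with $-A$ as the friction. In the
stationary state $x$ is standard Gaussian and $S$ is an independent matrix from the Gaussian
orthogonal ensemble (GOE), whatever the value of $T$.

Now let $\eta$ solve the adjoint equation $\dot\eta=-B^\top\eta$, and include this motion in $X$.
Expand the adjugate as $\adj(\zeta-B)=\sum_{k=0}^n\zeta^{n-k}B_k$. Each $B_k$ is a monic
polynomial of degree $k$ in $B$. Consider
\begin{equation}\label{poly}
P(\zeta)=\eta^\top\adj(\zeta-B)\,x
=-\det\begin{pmatrix}\zeta-B&x\\ \eta^\top&0\end{pmatrix}.
\end{equation}
In $XP(\zeta)$ the contributions of $\dot x$ and $\dot\eta$ cancel, because $B$ commutes with the
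adjugate. The term $-\alpha xx^\top$ of $\dot B$ adds multiples of the last column of the
determinant to the other columns, so it has no effect. The term $\alpha I$ translates $\zeta$.
Hence $XP(\zeta)=-\alpha P'(\zeta)$, and the coefficients $P_k=\eta^\top B_kx$ obey
\begin{equation}\label{chain}
XP_0=0,\qquad XP_k=-\alpha(N-k)P_{k-1}.
\end{equation}
This is the chain of integrators. It rests on the classical fact that state feedback does not
move the zeros of a transfer function \cite{Kailath}. We abbreviate Eq.~(\ref{chain}) as $XP=JP$,
where $P=(P_0,\dots,P_n)^\top$. The matrix $J$ is nilpotent, and its kernel is spanned by the
last of the coordinate vectors $e_0,\dots,e_n$.

Write $P=M(z)\eta$. Then $XM=JM+MB^\top$, so $X\det M=\tr S\,\det M$ and
\begin{equation}\label{G}
XG=0,\qquad G=e^{-U}\det M .
\end{equation}
Integrals of this form occur for scalar thermostats in Ref.~\cite{LLM}. Here
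$\det M=\det(x,Bx,\dots,B^nx)$. The sets $\{|G|\ge g\}$ with $g>0$ are compact, and $M$ is
invertible on them. Thus when $T=0$ and $G\ne0$, the propagator and its inverse grow at most
polynomially, and $\Lambda=0$.

Noise kicks $P_0=\eta^\top x$ with an amplitude proportional to $|\eta|$, and so to the far end
of the chain. Heuristically, in a time $t$ it changes $P_0$ by $\sqrt{Tt}\,|\eta|$. After $n$
integrations this becomes $\sqrt T\,t^{\,n+1/2}|\eta|$, which is comparable to $|\eta|$ when
$t\approx T^{-1/(2N-1)}$. This is the scaling of Pinsky and Wihstutz \cite{PW}. It does not fix
the sign of the effect, and their theory does not apply here: the same noise drives the frame
$M$, the frame degenerates on $\{G=0\}$, and the ergodic components of the noiseless flow are
unknown. In the Appendix we obtain the lower bound of Theorem 1 by applying a weak form of the
Fisher information identity \cite{BBPS} at this scale, which requires no averaging over the
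noiseless motion. For Theorem 2 we follow a resolvent of $B$ at a moving spectral parameter. It
obeys a scalar equation that is exponentially unstable, and we show that the noise cannot cancel
its growth.

These results mark the limits of the slow-learning approximation. One always has
$0\le\Lambda+T\le\E\|S\|=O(\sigma)$, so $\Lambda\to-T$ if $\alpha\to0$ at fixed $N$ and $T$.
That prediction has the wrong sign if the noise is instead lowered at fixed $\alpha$, or if the
network is enlarged at fixed $\alpha$ and $T$ with $\|\Omega\|$ bounded. The dependence on noise
cannot be seen in snapshots of $x$ or of the spectrum of $A+TI$, whose stationary laws do not
involve $T$. Nor does $\Lambda>0$ make the activity diverge, because the synapses keep reacting
to the particular signal $x$ that drives them. For the same reason $\Lambda$ should not be
confused with the Lyapunov exponent of the joint system of neurons and synapses, about which we
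make no claim. Our proofs use unrestricted $A$ and linear neurons, and do not cover the ring that
is also simulated in Ref.~\cite{MPC}.

In summary, we have found the order of the distance from criticality of the globally coupled
linear anti-Hebbian network under weak noise. The rule that makes the noiseless network marginal
does so by building a Jordan block of maximal size. As a result, a tolerance $\Lambda\le\delta$
requires, in the weak-noise regime, an intensity of order at most $\delta^{2N-1}$. Whether
$\Lambda/T^{1/(2N-1)}$ converges as $T\to0$, and whether sparse connectivity is less fragile,
remain open.

\onecolumngrid
\appendix
\section*{Appendix (Supplementary Materials)}

Throughout, $T>0$, the process starts from $z_0\sim\rho$, and $\eta_0$ is an independent uniform
unit vector. We write $\rho(f)=\int f\,d\rho$, and likewise for other measures. Let
$\Psi_t=e^{Tt}\Phi_t$ be the propagator of $B$, so that $\eta_t=\Psi_t^{-\top}\eta_0$, and put
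$\gamma=\Lambda+T$. As functions of $z$, the objects $X$, $\rho$, $M$ and $G$ do not depend on
$T$.

\medskip\noindent{\it The exponent and time reversal.}
Both $|XU|$ and $LU$ are at most $C(1+U)$, so neither the noiseless flow nor the diffusion
explodes. The diffusion is the limit of the splitting scheme that alternates short steps of the
flow of $X$ and of the process generated by $T\cO$. Both steps preserve $\rho$. Under time
reversal the first becomes the flow of $-X$ and the second is unchanged. Hence $z$ is stationary,
and its time reversal is a diffusion with generator $-X+T\cO$.

The double brackets of the noise fields $\partial_{x_i},\partial_{x_j}$ with the drift are
nonzero constant multiples of $\partial/\partial S_{ij}$. By H\"ormander's theorem the process
has smooth transition densities \cite{IK}, and so it is strong Feller. The probability of a
shift-invariant event is therefore a continuous function of the starting point. By stationarity
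and martingale convergence this function equals $0$ or $1$ almost everywhere, and by
connectedness it is constant. The subadditive ergodic theorem \cite{Kingman} now shows that the
limit (\ref{Lambda}) exists in $L^1$, exists almost surely from every starting point, and is not
random. Since $\rho(\tr S)=0$, the exponents of $\Psi$ sum to zero. Thus
$0\le\gamma\le\rho(\|S\|)$.

The process $(x_{t-s},-B_{t-s})$, $0\le s\le t$, is the stationary model with $-\Omega$ in place
of $\Omega$, and its propagator at time $t$ is $\Psi_t^{-1}$. As $-\Omega$ is orthogonally
conjugate to $\Omega$, the norms $\|\Psi_t^{-1}\|$ and $\|\Psi_t\|$ have the same law. Averaging
over $\eta_0$ shows that $\E\log|\eta_t|$ differs from $\E\log\|\Psi_t^{-1}\|$ by at most a
constant depending on $N$. Therefore
\begin{equation}\label{gamma}
\gamma=\lim_{t\to\infty}t^{-1}\,\E\log|\eta_t| .
\end{equation}

\medskip\noindent{\it How often the frame degenerates.}
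We use the Gram--Schmidt reduction familiar from random matrix theory \cite{DE}. Put $h_0=|x|$
and $q_1=x/h_0$. For $1\le k\le n$, let $h_kq_{k+1}$ be the component of $Bq_k$ orthogonal to
$q_1,\dots,q_k$, with $h_k\ge0$ and $|q_{k+1}|=1$. Then $|\det M|=\prod_{k=0}^nh_k^{N-k}$.

Condition on $x,Sq_1,\dots,Sq_{k-1}$, which determine $q_1,\dots,q_k$ and $h_0,\dots,h_{k-1}$. By
orthogonal invariance and induction, the compression of $S$ to $\{q_1,\dots,q_{k-1}\}^\perp$ is
still a GOE matrix with off-diagonal variance $\alpha/2$. So $h_kq_{k+1}$ is a Gaussian vector in
$N-k$ dimensions, with covariance $(\alpha/2)I$ and a mean supplied by $\Omega$. A noncentral
$\chi^2$ variable stochastically dominates the central one, whence
\begin{equation}\label{hk}
\E\big[h_k^{-s}\,\big|\,h_0,\dots,h_{k-1}\big]\le\E\big[(\alpha\chi^2_{N-k}/2)^{-s/2}\big]<\infty
\qquad(0<s<N-k).
\end{equation}
Together with $h_0^2\sim\chi^2_N$, this shows that $|\det M|^{-s}$ is $\rho$-integrable for
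$0<s<1$. The same proof works for the weight $e^{-cU}$ with any $c>0$. Since
$|G|^{-s}e^{-U}=|\det M|^{-s}e^{-(1-s)U}$, we obtain
\begin{equation}\label{negmom}
\rho\big(|\Pi|\,|G|^{-s}\big)<\infty\qquad\text{for every polynomial $\Pi(z)$ and every }0<s<1 .
\end{equation}

\medskip\noindent{\it An entropy inequality.}
Let $u=\eta/|\eta|$, and let $\nu$ be a weak limit point, as $t\to\infty$, of the laws of
$(z_s,u_s)$ averaged over $0\le s\le t$. Its $z$-marginal is $\rho$. We claim that every smooth,
compactly supported $\psi(z,u)$ satisfies
\begin{equation}\label{fisher}
\nu(X\psi)^2=\nu(T\cO\psi)^2\le N\gamma\;\nu\big(T|\nabla\psi|^2\big).
\end{equation}
This is a weak form of the identity of Ref.~\cite{BBPS}, which descends from Furstenberg's
entropy method \cite{Furstenberg}. The following proof needs neither uniqueness nor regularity of
$\nu$.

It\^o's formula gives $\nu(L\psi)=0$, which is the equality in Eq.~(\ref{fisher}). Given the path
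of $z$, the map $u_0\mapsto u_t$ of the sphere has Jacobian
$\mathcal J=(\det\Psi_t)^{-1}|\eta_t|^{-N}$. Reweight the probability by $\mathcal J$. This leaves
the law of the path of $z$ unchanged, and makes $u_t$ uniform and independent of that path. Under
the new measure, $(z_{t-s},u_{t-s})$ is therefore a diffusion with generator $-X+T\cO$. Its
exponential martingale for the function $\psi$ has mean one, that is,
\[
\E\Big[\mathcal J\exp\Big(\psi(z_0,u_0)-\psi(z_t,u_t)
+\int_0^t\big(X\psi-T\cO\psi-T|\nabla\psi|^2\big)\,ds\Big)\Big]=1 .
\]
Apply Jensen's inequality, use $\E\log\mathcal J=-N\,\E\log|\eta_t|$, and divide by $t$. By
Eq.~(\ref{gamma}) and $\nu(L\psi)=0$, the limit reads
\[
2\nu(X\psi)-\nu(T|\nabla\psi|^2)\le N\gamma .
\]
Optimizing over real multiples of $\psi$ gives Eq.~(\ref{fisher}).

\medskip\noindent{\it Lower bound in Theorem 1.}
Write $T=\epsilon^{2n+1}$. Since $T=o(\epsilon)$, it suffices to show that
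$\liminf_{\epsilon\to0}\gamma/\epsilon>0$. Suppose instead that $\gamma/\epsilon\to0$ along a
sequence $\epsilon\to0$.

Rescale the chain by $p_k=\epsilon^kP_k$, so that $Xp=\epsilon Jp$. Fix a smooth $\chi\ge0$ with
compact support in $\mathbb R\setminus\{0\}$ and $\rho(\chi(G))=1$. Let $\varphi$ be a smooth
function on the projective space $\mathbb{RP}^n$, viewed as a function of $p$ that is homogeneous
of degree zero. Then $\psi=\chi(G)\varphi(p)$ is admissible in Eq.~(\ref{fisher}). Its support
lies in a fixed compact set on which $M$ is invertible, and the error terms below are uniform on
that set.

The vector $p$ is linear in $x$, and $\partial_{x_i}p=\epsilon^{-n}Y_ip$ with
\[
(Y_i)_{jk}=\epsilon^{\,n+j-k}\big[(\partial_{x_i}M)M^{-1}\big]_{jk},\qquad 0\le j,k\le n .
\]
Only the entry $(0,n)$ survives as $\epsilon\to0$. Row $0$ of $M$ is $x^\top$, so
$Y_ip=b_i\,p_n\,e_0+O(\epsilon|p|)$, where $b(z)=M^{-1}e_n\neq0$. Using $XG=0$ and $n\ge1$, we
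find
\[
X\psi=\epsilon\,\chi(G)\,\varphi'(p)Jp,\qquad
T|\nabla\psi|^2=O(\epsilon),\qquad
T\cO\psi=\epsilon\,\chi(G)\,|b|^2p_n^2\,\partial_{p_0}^2\varphi+O(\epsilon^2).
\]
Dividing Eq.~(\ref{fisher}) by $\epsilon^2$ gives, for every $\varphi$,
\begin{equation}\label{two}
\nu\big(\chi(G)\,\varphi'(p)Jp\big)\to0,\qquad
\nu\big(\chi(G)\,|b|^2p_n^2\,\partial_{p_0}^2\varphi\big)\to0 .
\end{equation}
Consider the law of the direction $[p]$ under the probability measure $\chi(G)\nu$. By the first
relation, each of its limit points is invariant under $e^{tJ}$. Every orbit of $e^{tJ}$ in
$\mathbb{RP}^n$ tends to $[e_n]$, because $e^{tJ}p$ is a polynomial in $t$ whose leading
coefficient lies in $\ker J$. So $[p]\to[e_n]$ in probability.

Now take $\varphi=p_0^2/|p|^2$. The function $p_n^2\,\partial_{p_0}^2\varphi$ is continuous on
$\mathbb{RP}^n$ and equals $2$ at $[e_n]$. The second expression in Eq.~(\ref{two}) therefore
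tends to $2\rho(\chi(G)|b|^2)>0$, a contradiction.

\medskip\noindent{\it Upper bound in Theorem 1.}
To handle the degeneration of the frame, we let the scale depend on the conserved quantity $G$.
For $T\le1$ define
\[
\epsilon(z)=\Big(\frac{T}{T+G^2}\Big)^{1/(2n+1)}\le1,\qquad
p_k=\epsilon(z)^kP_k,\qquad \cN^2=|p|^2+T|\eta|^2 .
\]
Below, the constants $C$ and the positive polynomials $\Pi(z)$ may change from line to line, but
do not depend on $T$.

The function $G$ and its derivatives are bounded. Also $G\eta=e^{-U}\adj(M)P$, so
$|G||\eta|\le C|P|\le C\epsilon^{-n}|p|$. Hence $(T+G^2)|\eta|^2\le C\epsilon^{-2n}\cN^2$. Direct
differentiation gives $1+|\nabla\log\epsilon|^2+|\Delta\log\epsilon|\le C/(T+G^2)$. Since
$T/(T+G^2)=\epsilon^{2n+1}$, these two bounds yield
\begin{equation}\label{small}
T|\eta|^2\le C\epsilon\,\cN^2,\qquad
T\big(1+|\nabla\log\epsilon|^2+|\Delta\log\epsilon|\big)\le C\epsilon .
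\end{equation}
Next,
\[
\nabla p_k=kp_k\nabla\log\epsilon+\epsilon^kB_k^\top\eta,\qquad
\Delta p_k=p_k\big(k\Delta\log\epsilon+k^2|\nabla\log\epsilon|^2\big)
+2k\epsilon^k\,\nabla\log\epsilon\cdot B_k^\top\eta ,
\]
so Eq.~(\ref{small}) gives $T|\nabla p|^2\le\Pi\epsilon\,\cN^2$ and $T|\cO p|\le\Pi\epsilon\,\cN$.
As $X\epsilon=0$, we have
\begin{equation}\label{LlogN}
L\log\cN\le\frac{\epsilon\,p\cdot Jp-T\eta^\top S\eta+T\,p\cdot\cO p+T|\nabla p|^2}{\cN^2}
\le\Pi\,\epsilon .
\end{equation}
The martingale part of $\log\cN$ is square integrable, because $T|\nabla\log\cN|^2\le\Pi$.
Moreover $\sqrt T\le\cN/|\eta|\le\Pi$. It\^o's formula and Eq.~(\ref{gamma}) thus give
\[
\Lambda\le\gamma\le\rho(\Pi\epsilon)\le T^{1/(2n+1)}\,\rho\big(\Pi\,|G|^{-2/(2n+1)}\big).
\]
The last integral is finite by Eq.~(\ref{negmom}), since $2/(2n+1)\le2/3$. This proves
Theorem~1.\hfill$\square$

\medskip\noindent{\it Normalization for Theorem 2.}
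Multiply $t$ by $\sigma$, and divide $A$, $T$ and $\Lambda$ by $\sigma$. We may then assume
$\alpha=2/N$, $\sigma=1$, $\|\Omega\|\le w$, $T\to0$ and $T^{1/(2N)}\to\tau$. It suffices to
estimate $\gamma=\Lambda+o(1)$. By passing to subsequences we may also assume that $\omega$
converges. We use three standard facts about the GOE \cite{AGZ}: the spectral distribution of $S$
tends to the semicircle law on $[-2,2]$; $\E\|S\|\to2$; and $\|S\|$ exceeds its mean by $s>0$
with probability at most $e^{-Ns^2/4}$. In particular $\limsup\gamma\le2$.

\medskip\noindent{\it Upper bound in Theorem 2.}
Here constants depend only on $w$. We first find $C_1$ such that
\begin{equation}\label{frame}
\rho\Big(\sum_k\|B_k\|^2\Big)\le C_1^{2N},\qquad \rho\big\{\|M^{-1}\|>C_1^N\big\}\to0 .
\end{equation}
Cauchy's estimate on $|\zeta|=1$ gives $\|B_k\|\le(1+\|B\|)^n$. With the tail bound for $\|S\|$,
this proves the first statement.

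For the second, let $f_k$ be the characteristic polynomial of the compression of $B$ to the span
of $q_1,\dots,q_k$, with $f_0=1$. By the Cayley--Hamilton theorem,
$f_k(B)x=h_0\cdots h_k\,q_{k+1}$. Hence
\[
h_0\cdots h_k\;\eta^\top q_{k+1}
=\frac1{2\pi i}\oint_{|\zeta|=1+\|B\|}\frac{f_k(\zeta)P(\zeta)}{\det(\zeta-B)}\,d\zeta .
\]
On this circle $|\det(\zeta-B)|\ge1$ and $|f_k|\le(1+2\|B\|)^k$. So the right side has modulus at
most $C^N|P|$ when $\|S\|\le3$. By Eq.~(\ref{hk}),
\[
\E(h_0\cdots h_k)^{-1/2}\le\prod_{j=0}^kC\Big(\frac N{N-j}\Big)^{1/4}\le (eC)^N
\]
for some $C\ge1$. Markov's inequality and a union bound show that, with probability tending to
one, $h_0\cdots h_k\ge(2eC)^{-2N}$ for all $k$. This proves Eq.~(\ref{frame}).

Now fix a constant $0<\epsilon\le1$ and put $p_k=\epsilon^kP_k$, $\theta=(2C_1)^{2N}T$ and
$\cN^2=|p|^2+\theta|\eta|^2$. We have $\|J\|\le2$, $\cO p=-p$,
$|\nabla p|^2\le|\eta|^2\sum_k\|B_k\|^2$ and $|\eta|\le\epsilon^{-n}\|M^{-1}\||p|$. The
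computation in Eq.~(\ref{LlogN}) gives
\[
\gamma\le2\epsilon+\rho\Big(\|S\|\min\big\{1,\theta\epsilon^{-2n}\|M^{-1}\|^2\big\}\Big)
+\frac T\theta\,\rho\Big(\sum_k\|B_k\|^2\Big).
\]
The last term is at most $4^{-N}$. The middle term tends to zero if $\epsilon>2C_1^2\tau$, by
Eq.~(\ref{frame}). Thus $\limsup\gamma\le4C_1^2\tau$ when $2C_1^2\tau<1$. Otherwise the same
bound follows from $\limsup\gamma\le2$.

\medskip\noindent{\it Lower bound in Theorem 2.}
We may assume $\tau>0$. Fix $2<\zeta_0<\zeta_1$, put $\delta=(\zeta_0-2)/4$, and define for
$\zeta\ge\zeta_0$
\[
\mu_N(\zeta)=\frac1N\,\rho\Big(\mathbf 1_{\{\|S\|<2+2\delta\}}\tr(\zeta+B)^{-1}\Big).
\]
We shall prove that
\begin{equation}\label{master}
\gamma\ge\frac{2}{\zeta_1-\zeta_0}\Big[\int_{\zeta_0}^{\zeta_1}\mu_N(\zeta)\,d\zeta+\log\tau\Big]-o(1),
\end{equation}
and then evaluate the right side. Fix a block length $K\ge1$, and let $\ell$ be the largest
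multiple of $K$ not exceeding $N(\zeta_1-\zeta_0)/2$. The constants $c,C$ may now depend on
$w,\zeta_0,\zeta_1$, but not on $N$ or $K$. The constants $c_K,C_K$ may also depend on $K$.

(i) {\it The path stays bounded.} With $y=x/\sqrt N$, the equations of motion are
\begin{equation}\label{scaled}
dy=(B-T)y\,dt+\sqrt{2T/N}\,dW,\qquad \dot S=2I/N-2yy^\top,\qquad \dot\eta=-B^\top\eta .
\end{equation}
For $j=1,2,3$ let $\cG_j=\{\|S\|<2+j\delta,\ |y|<1+j\delta\}$. Let $t_*$ be the first time at
which $z_t\notin\cG_2$, and let $\cA=\{t_*>\ell\}$.

On $\cG_2$ the drifts of $y$ and $S$ are at most $C$ in Euclidean and operator norm. Take a time
grid of fixed mesh smaller than $\delta/(2C)$. At each grid point, except with probability
$O(e^{-cN})$, the state lies in $\cG_1$ and the noise accumulated by $y$ up to the next grid point
stays below $\delta/2$. In that case the path remains in $\cG_2$ until the next grid point. There
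are $O(N)$ grid points in $[0,\ell]$, so $\mathbb P(\cA)\to1$.

(ii) {\it An unstable scalar equation.} For $0\le t\le\ell$ put
\[
\zeta(t)=\zeta_1-\alpha t\in[\zeta_0,\zeta_1],\qquad Q=(\zeta(t)+B)^{-1},\qquad R=\eta^\top Qx .
\]
On $\cG_3$ the symmetric part of $\zeta(t)+B$ is at least $\delta I$, so $\|Q\|\le1/\delta$. Also
$\|Q^{-1}\|\le C$ there. The motion of $\zeta$ cancels the term $\alpha I$ of $\dot B$, leaving
$\dot Q=\alpha Qxx^\top Q$. Since $B$ commutes with $Q$, for $t<t_*$ we get
\begin{equation}\label{R}
dR=\kappa R\,dt+\sqrt{2T}\,\eta^\top Q\,dW,\qquad \kappa=2y^\top Qy-T,\qquad |\kappa|\le C .
\end{equation}
We follow $V=\log(|R|+\sqrt T|\eta|)$ over one block $[a,a+K]\subset[0,\ell]$. Define
\[
r=\frac{R_a}{\sqrt T|\eta_a|},\qquad
g_t=\sqrt2\;e^{-\int_a^t\kappa}\;\frac{Q_t^\top\eta_t}{|\eta_a|},\qquad
Z=\int_a^{a+K}g_t\cdot dW_t ,
\]
with $r=0$ if $t_*\le a$, and $g_t=0$ for $t\ge t_*$. On $\cA$, Eq.~(\ref{R}) gives
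$R_{a+K}=e^{\int_a^{a+K}\kappa}\sqrt T|\eta_a|(r+Z)$, and $\log|\eta|$ changes at a rate of at
most $C$. Therefore, on $\cA$,
\begin{equation}\label{block}
V_{a+K}-V_a\ge\int_a^{a+K}\kappa\,dt+F(Z),\qquad
F(v)=\min\Big\{0,\ \log\frac{|r+v|+e^{-CK}}{|r|+1}\Big\}.
\end{equation}
The function $F$ is nonpositive and has Lipschitz constant at most $e^{CK}$.

(iii) {\it The noise costs only a constant per block.} Define $\bar g_t$ by the same formula as
$g_t$, but along the noiseless solution started from $(z_a,\eta_a)$, provided that this solution
stays in $\cG_3$ throughout the block. Otherwise let $\bar g_t$ be a fixed unit vector. The whole
function $\bar g$ is known at time $a$, and $|g|,|\bar g|\le C_K$. The first unit of time alone
gives $\int_a^{a+K}|\bar g|^2dt\ge c^2$.

Let $\xi=T+\sqrt{2T/N}\,\sup_{a\le t\le a+K}|W_t-W_a|$, so that $\E\xi^2=O(KT)\to0$. In the
variables $(y,S,\eta/|\eta_a|)$, with the norms used in (i), the drift in Eq.~(\ref{scaled}) is
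Lipschitz on bounded sets, uniformly in $N$. By Gronwall's inequality, on $\cA\cap\{\xi\le c_K\}$
the noiseless solution stays in $\cG_3$ and $\sup_t|g_t-\bar g_t|\le C_K\xi$. With
$\bar Z=\int_a^{a+K}\bar g_t\cdot dW_t$, the It\^o isometry gives
\[
\E|Z-\bar Z|^2\le C_K\big(\E\xi^2+\mathbb P(\cA^c)\big)\to0
\]
uniformly in $a$.

Given the past up to time $a$, the variable $\bar Z$ is a centered Gaussian with standard
deviation $s\ge c$. For $0<\lambda\le1/2$, the interval $\{v:|r+v|\le\lambda(|r|+1)\}$ lies at
distance at least $(|r|-1)_+/2$ from the origin. Its conditional probability is therefore at most
\[
\frac{2\lambda(|r|+1)}{s\sqrt{2\pi}}\,\exp\Big(-\frac{(|r|-1)_+^2}{8s^2}\Big)\le C\lambda ,
\]
uniformly in $r$ and in $s\ge c$. It follows that $\E F(\bar Z)\ge-C$, with $C$ independent of
$K$. Since $F$ is nonpositive and Lipschitz,
\begin{equation}\label{loss}
\E[\mathbf 1_\cA F(Z)]\ge\E F(Z)\ge-C-o(1).
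\end{equation}

(iv) {\it Summing the blocks.} Under $\rho$, the vector $x$ is standard Gaussian and independent
of $S$. Since $\mathbb P(\cA)\to1$, we have $\E[\mathbf 1_\cA\kappa_t]=2\mu_N(\zeta(t))+o(1)$
uniformly in $t$. On $\cA$,
\[
V_0\ge\log(\sqrt T|\eta_0|),\qquad V_\ell\le\log(C\sqrt N|\eta_\ell|),
\]
and $\log\sqrt T=N\log\tau+o(N)$. Off $\cA$ we use
$\log(|\eta_\ell|/|\eta_0|)\ge-\int_0^\ell\|S\|\,dt$, which contributes $o(N)$ to the expectation
by the Cauchy--Schwarz inequality. Summing Eqs.~(\ref{block}) and (\ref{loss}) over the $\ell/K$
blocks gives
\[
\E\log\frac{|\eta_\ell|}{|\eta_0|}\ge
N\Big[\int_{\zeta_0}^{\zeta_1}\mu_N\,d\zeta+\log\tau\Big]-\frac{C\ell}{K}-o(N).
\]
This estimate used only that $z_0\sim\rho$ and that $(z_0,\eta_0)$ is independent of the later
noise. It therefore holds, with the same error, on every window $[j\ell,(j+1)\ell]$. Adding the
windows and using Eq.~(\ref{gamma}) gives Eq.~(\ref{master}) with an extra error $C/K$. Since $K$
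is arbitrary, Eq.~(\ref{master}) follows.

(v) {\it Evaluating the bound.} Condition on $\|S\|<2+2\delta$, an event whose probability tends
to one, and put $H=\zeta+S>0$. The symmetric part of $(H+\Omega)^{-1}$ is
$(H+\Omega^\top H^{-1}\Omega)^{-1}$. By orthogonal invariance and the semicircle law, the
conditional mean of $H^{-1}$ is $(m+o(1))I$, where $m=m(\zeta)\in(0,1)$ solves $m+1/m=\zeta$.
Jensen's inequality, applied to the normalized trace and to the expectation, gives
\begin{equation}\label{mu}
\mu_N(\zeta)\ge\frac1{\zeta+\omega^2m(\zeta)}-o(1)\ge\frac1{\zeta+w^2}-o(1).
\end{equation}
We may integrate these bounds over $\zeta$, because $0\le\mu_N\le1/\delta$.

Choose $\zeta_0=3$ and $\zeta_1+w^2=e(3+w^2)/\tau$. The bracket in Eq.~(\ref{master}) is then at
least $1-o(1)$, which proves the lower bound in Eq.~(\ref{thm2}).

If $\tau=1$, let $\zeta_1\downarrow\zeta_0$ after $N\to\infty$. Equations (\ref{master}) and
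(\ref{mu}) give
\[
\gamma\ge\frac{2}{1/m+m(1+\omega^2)}-o(1)\qquad\text{for every fixed }m\in(0,1).
\]
The supremum over $m$ of the fraction is $(1+\omega^2)^{-1/2}$, which proves Eq.~(\ref{thm2b}).

Finally, suppose that $\tau=1$ and $\omega\to0$. The resolvent identity gives
$N^{-1}|\tr(H+\Omega)^{-1}-\tr H^{-1}|\le\omega/\delta^2$, so $\mu_N(\zeta)\to m(\zeta)$. Hence
$\liminf\gamma\ge2m(\zeta_0)$, and $m(\zeta_0)\to1$ as $\zeta_0\downarrow2$. Together with
$\limsup\gamma\le2$, this completes the proof of Theorem~2.\hfill$\square$

\end{document}
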